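# CONVEXITY UP TO FINITELY MANY MODES AND THE NUMBER OF EXTREMALS IN THE OPTIMIZATION OF STEADY BUOYANCY-DRIVEN FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimal boundary heating of a steady incompressible flow with dissipative and adiabatic heat in dimension $d=2,3$. Roubíček proved convexity of the reduced cost when the adjoint states are small. Here their size $A$ is arbitrary. If the states are unique and nonsingular, the cost becomes strongly convex after adding a quadratic form of rank $O(A^{(d-1)/5})$; under Roubíček's condition the rank is zero. Without uniqueness, we count the solutions of the optimality system with temperature in a fixed ball and adjoint state of size at most $A$. Their number, averaged over a specified finite-dimensional ball of targets, is at most $\exp(CA^{(d-1)/5})$. For a flat-bottomed container under vertical gravity, both exponents are attained. In the case of the count, the example uses a control interval that shrinks as $A$ grows.

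**Keywords:** Boussinesq system, boundary control, increment formula, number of local minimizers.

## 1. Introduction

Global optimality in the control of steady flows was studied through increment formulas in [12] (Navier–Stokes system), [4] (Oberbeck–Boussinesq system) and [15] (the system (1) below). The concluding result of Roubíček [15; Prop. 10, Cor. 11] is strict convexity of the reduced cost, and hence sufficiency of the first-order conditions. It assumes small data in the state system and small $W^{1,\infty}$-norms of all adjoint states, and it excludes $L^2$-tracking of the velocity when dissipative heat is present. A related smallness test for semilinear equations is given in [1]; for local stability of optimal controls of the Boussinesq system see [2].

Without smallness, tracking problems can have several global minimizers [5,14]. Generic finiteness of the set of critical points is known for semi-algebraic problems in finite dimensions [6]. We know of no earlier quantitative description of the loss of convexity in flow control.

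We remove the smallness condition on the adjoint states and determine how much of the conclusion of [15] survives. There are three main results.

- Proposition 7 assumes that the states are unique and nonsingular. It confines the nonconvexity to $O(A^{(d-1)/5})$ boundary modes, and it contains [15; Prop. 10] as the case $A=0$.
- Proposition 10 assumes neither smallness nor uniqueness. It bounds the mean number of extremals whose multiplier has size at most $A$.
- Proposition 13 shows, for a flat-bottomed container, that the exponent $(d-1)/5$ is optimal in both results. For the count, this means optimal among bounds that stay valid when the control interval is shortened, as ours does.

## 2. The controlled system

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain with $C^\infty$-boundary $\Gamma$ and outer normal $n$. The velocity $u$, pressure $p$ and temperature $\theta$ obey

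$$
\begin{aligned}
(u\cdot\nabla)u-\nu\Delta u+\nabla p&=g(1-\alpha_0\theta),\qquad \operatorname{div}u=0,\\
u\cdot\nabla\theta-\kappa\Delta\theta&=\alpha_1|\nabla u|^2+\alpha_2\theta\, g\cdot u,
\end{aligned}\tag{1}
$$

$$
u=0,\qquad \kappa\,\partial_n\theta+b\theta=h\quad\text{on }\Gamma. \tag{2}
$$

The data $\nu,\kappa>0$, $\alpha_0,\alpha_1,\alpha_2\in\mathbb R$, $g\in L^\infty(\Omega;\mathbb R^d)$ and $0<b\in C^\infty(\Gamma)$ are arbitrary. The controls range over
$$\mathfrak H_{\rm ad}=\{h\in L^\infty(\Gamma);\ h_{\min}\le h\le h_{\max}\}.$$

We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ for the $L^2$-products and $\|\cdot\|_p$, $\|\cdot\|_{p,\Gamma}$ for the $L^p$-norms. Let $V$ be the space of solenoidal fields in $W_0^{1,2}(\Omega;\mathbb R^d)$, and $Z=V\times W^{1,2}(\Omega)$. For $z=(u,\theta)$ put

$$
F(z)=\alpha_1|\nabla u|^2+\alpha_2\theta\,g\cdot u-u\cdot\nabla\theta,\qquad
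\mathfrak a(\theta,\vartheta)=\kappa(\nabla\theta,\nabla\vartheta)+(b\theta,\vartheta)_\Gamma .
$$

A *state* for $h$ is a $z\in Z$ such that

$$
\langle\Pi(z,h),\lambda\rangle:=\nu(\nabla u,\nabla w)+\big((u\cdot\nabla)u-(1-\alpha_0\theta)g,w\big)+\mathfrak a(\theta,\vartheta)-(F(z),\vartheta)-(h,\vartheta)_\Gamma=0 \tag{3}
$$

for all $\lambda=(w,\vartheta)\in Z$ with $\vartheta$ smooth. As in [15], we fix $\varrho>0$, here of any size, and set

$$
\mathfrak M=\{(z,h);\ h\in\mathfrak H_{\rm ad},\ z\text{ is a state for }h,\ \|\theta\|_2\le\varrho\}.
$$

We exclude the trivial case in which $\mathfrak M$ has fewer than two points. Constants may depend on the data introduced so far and on the exponent $\gamma$ of Section 3, but never on the targets or on $A$. Shortening $[h_{\min},h_{\max}]$ only makes $\mathfrak M$ smaller, so the constants of Sections 2–6 and the space $D$ below remain valid for all subintervals.

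**Lemma 1** *The set $\mathfrak M$ is bounded in $W^{2,6}\times W^{1,2}\times L^\infty(\Gamma)$. It is sequentially compact for strong convergence of $z$ in $W^{1,\infty}\times W^{1,2}$ and weak convergence of $h$ in $L^2(\Gamma)$.*

*Proof.* Testing (3) by $(u,0)$ bounds $u$ in $V$. Regularity for the steady Navier–Stokes system [10] then bounds $u$ in $W^{2,2}$. Thus $F(z)\in L^2$, and (3) holds for all $\lambda\in Z$. Testing by $(0,\theta)$ bounds $\theta$ in $W^{1,2}$. Now $(u\cdot\nabla)u$ and $\theta g$ are bounded in $L^6$, and Stokes regularity [10] gives the bound in $W^{2,6}$.

For compactness, note that $W^{2,6}$ embeds compactly in $W^{1,\infty}$. Moreover, $F(z)$ and $h$ are bounded in $L^2(\Omega)$ and $L^2(\Gamma)$, which embed compactly in $(W^{1,2})^*$. These convergences suffice to pass to the limit in (3). ■

The derivative of $\Pi$ with respect to $z$ acts on $\zeta=(v,\tau)\in Z$ by

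$$
\begin{aligned}
\langle\Pi'(z)\zeta,\lambda\rangle={}&\nu(\nabla v,\nabla w)+\big((u\cdot\nabla)v+(v\cdot\nabla)u+\alpha_0\tau g,w\big)+\mathfrak a(\tau,\vartheta)\\
&-2\alpha_1(\nabla u:\nabla v,\vartheta)-(\tau u+\theta v,\ \alpha_2\vartheta g+\nabla\vartheta).
\end{aligned}\tag{4}
$$

Some of our statements use the following hypothesis.

**(U)** *For every $h\in\mathfrak H_{\rm ad}$ there is exactly one $z=z(h)$ with $(z,h)\in\mathfrak M$, and $\Pi'(z(h))$ is injective.*

**Remark 2** The assumptions (5)–(6) of [15] imply (U). Existence and uniqueness are [15; Prop. 1], and the energy estimate [15; (16)], applied to the linearized system, gives injectivity.

To compare two states we need more notation. Let $(e_j)$ be an orthonormal basis of $L^2(\Gamma)$ with $(1-\Delta_\Gamma)e_j=\mu_j^2e_j$ and $1=\mu_1\le\mu_2\le\dots$. By Weyl's law, $\mu_j\asymp j^{1/(d-1)}$. The norm of $W^{s,2}(\Gamma)$ is given by $|f|_s^2=\sum_j\mu_j^{2s}(f,e_j)_\Gamma^2$, and $P_N$ is the projection onto the span of $e_1,\dots,e_N$.

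Put $\sigma(x)=\operatorname{dist}(x,\Gamma)$ and recall Hardy's inequality $\|v/\sigma\|_2\le C\|\nabla v\|_2$ for $v\in V$. For $\zeta=(v,\tau)$ and a fixed $\xi\in\{0,1\}$ let

$$
[\zeta]=\|\nabla v\|_2+\|\sigma\tau\|_2,\qquad
\|\zeta\|_Y^2=\xi\|\nabla v\|_2^2+(1-\xi)\|v\|_2^2+\|\tau\|_2^2 .
$$

Let $Ee$ be the biharmonic function with $Ee=e$ and $\kappa\partial_nEe+be=0$ on $\Gamma$. The operator $E:W^{s,2}(\Gamma)\to W^{s+1/2,2}(\Omega)$ is bounded for every $s\ge0$ [11; Chap. 2]. Define a distribution $T\theta$ on $\Gamma$ by $(T\theta,e)_\Gamma=-\kappa(\theta,\Delta Ee)$. Green's formula and (3) give

$$
(T\theta,e)_\Gamma=(h,e)_\Gamma+(F(z),Ee)\qquad\text{for }(z,h)\in\mathfrak M. \tag{5}
$$

For $(z,h),(\tilde z,\tilde h)\in\mathfrak M$ we write $\delta z=\tilde z-z$, $\delta h=\tilde h-h$, and so on.

**Proposition 3** (Stability in a negative norm.) *There is a finite-dimensional space $D\subset V\times L^\infty(\Omega)$, with $Y$-orthogonal projection $P_D$, such that any two points of $\mathfrak M$ satisfy*

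$$
[\delta z]\le C\big(\min\{|\delta h|_{-5/2},\,|T\delta\theta|_{-5/2}\}+\|P_D\delta z\|_Y\big), \tag{6}
$$

$$
\|\delta z\|_Z+|T\delta\theta|_0\le C\big(|\delta h|_0+[\delta z]\big). \tag{7}
$$

*If* (U) *holds, then also*

$$
[\delta z]\le C|\delta h|_{-5/2}. \tag{8}
$$

*Proof.* Define $Gf\in W^{1,2}(\Omega)$ by $\mathfrak a(Gf,\cdot)=(f,\cdot)_\Gamma$. We first show that

$$
\|\sigma Gf\|_2\le C|f|_{-5/2}. \tag{9}
$$

The function $\tau=Gf$ is harmonic. Testing by $\sigma^4\tau$ gives $\|\sigma^2\nabla\tau\|_2\le4\|\sigma\tau\|_2$, so $\|\sigma^2\tau\|_{W^{1,2}}\le C\|\sigma\tau\|_2$. The solution $\psi$ of $\mathfrak a(\psi,\cdot)=(\sigma^2\tau,\cdot)$ therefore satisfies $|\psi|_{5/2}\le C\|\psi\|_{W^{3,2}}\le C\|\sigma\tau\|_2$. Since $\|\sigma\tau\|_2^2=\mathfrak a(\psi,\tau)=(f,\psi)_\Gamma$, we obtain (9).

Next, $\delta F=F(\tilde z)-F(z)$ satisfies

$$
(\delta F,\psi)=\alpha_1\big(\nabla(u+\tilde u):\nabla\delta u,\psi\big)+\big(\delta\theta\,u+\tilde\theta\,\delta u,\ \alpha_2\psi g+\nabla\psi\big). \tag{10}
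$$

Lemma 1 gives $|u|\le C\sigma$, so $|(\delta F,\psi)|\le C[\delta z]\|\psi\|_{W^{1,2}}$. Together with (3) and (5), this yields

$$
\delta\theta=G\delta h+\eta,\qquad \|\eta\|_{W^{1,2}}+|T\delta\theta-\delta h|_{-1/2}\le C[\delta z]. \tag{11}
$$

The bound for $\|\delta z\|_Z$ in (7) follows. The bound for $|T\delta\theta|_0$ follows from (5), because $\|\delta F\|_{3/2}\le C\|\delta z\|_Z$ and $\|Ee\|_3\le C|e|_0$.

The momentum equations give

$$
\nu\|\nabla\delta u\|_2^2=-((\delta u\cdot\nabla)u,\delta u)-\alpha_0(\delta\theta\,g,\delta u). \tag{12}
$$

By Hardy's inequality, therefore,

$$
[\delta z]\le C(\|\delta u\|_2+\|\sigma\delta\theta\|_2). \tag{13}
$$

Take dense sequences $(v^i)$ in $V$ and $(\phi^i)\subset L^\infty$ in $L^2(\Omega)$. Let $D_k$ be the span of $(v^i,0)$ and $(0,\sigma\phi^i)$, $i\le k$. Suppose that, for every $k$, some pair violates (6) with $D=D_k$ and $C=k$. Divide its $\delta u,\delta\theta,\delta h,\eta$ by $[\delta z]$ and call the results $v_k,\tau_k,f_k,\eta_k$.

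Along a subsequence, $f_k$ or $T\tau_k$ tends to zero in $W^{-5/2,2}(\Gamma)$. In both cases (11) makes $(f_k)$ precompact in that space. By (9) and (11) we may assume that $\sigma\tau_k$ converges in $L^2$, and that $v_k$ converges weakly in $V$ and strongly in $L^2$. By (13), the two limits are not both zero. But $P_{D_k}(v_k,\tau_k)\to0$ forces both to vanish. This contradiction proves (6).

Finally, suppose that (U) holds and (8) fails. We obtain such a normalized sequence with $|f_k|_{-5/2}\to0$. We may assume $(v_k,\eta_k)\rightharpoonup(v,\eta)$ in $Z$. Then $\sigma\tau_k\to\sigma\eta$ in $L^2$ by (9), and $(v,\eta)\ne0$ by (13). By Lemma 1 and (U), the underlying states $z_k,\tilde z_k$ converge along a subsequence to the same state $z$.

Since $\Pi$ is quadratic,
$$\Pi'\big(\tfrac12(z_k+\tilde z_k)\big)(v_k,\tau_k)=(f_k,\cdot)_\Gamma .$$
Here $\mathfrak a(\tau_k,\vartheta)-(f_k,\vartheta)_\Gamma=\mathfrak a(\eta_k,\vartheta)$. In the other terms of (4), $\tau_k$ is multiplied by $w$ or by a velocity. We have $w/\sigma\in L^2$, and $u_k/\sigma$, $\tilde u_k/\sigma$ converge uniformly to $u/\sigma$. Passing to the limit gives $\Pi'(z)(v,\eta)=0$, contrary to (U). ■

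## 3. The optimal control problem

Fix $\gamma\in(d,6]$. A *target* is a pair $z_{\rm d}=(u_{\rm d},\theta_{\rm d})\in W^{\xi,2}(\Omega;\mathbb R^d)\times L^\gamma(\Omega)$, and we put $\|z_{\rm d}\|_{Y,\gamma}=\|z_{\rm d}\|_Y+\|\theta_{\rm d}\|_\gamma$. This asks less of $u_{\rm d}$ than [15; (23)]. The problem is

$$
(\mathfrak P)\qquad \text{minimize}\quad J(z,h)=\tfrac12\|z-z_{\rm d}\|_Y^2+|h|_0^2\quad\text{over }(z,h)\in\mathfrak M .
$$

It has a solution by Lemma 1. Under (U) we write $\Phi(h)=J(z(h),h)$. This function is weakly lower semicontinuous on $\mathfrak H_{\rm ad}$.

**Remark 4** This is the problem of [15], with the factor $\xi-1$ printed in the cost there read as $1-\xi$, in agreement with the computations of that paper.

## 4. Optimality conditions

We call $(z,h)\in\mathfrak M$ an *extremal* if there is a multiplier $\lambda=(w,\vartheta)\in Z$ with

$$
\langle\Pi'(z)\zeta,\lambda\rangle=(z-z_{\rm d},\zeta)_Y\qquad\forall\zeta\in Z, \tag{14}
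$$

$$
(2h+\vartheta,\tilde h-h)_\Gamma\ge0\qquad\forall\tilde h\in\mathfrak H_{\rm ad}. \tag{15}
$$

These are the first-order conditions [15; (18)]. Multipliers will be measured by
$$\|\lambda\|_*=\|\nabla w\|_2+\|\vartheta\|_{W^{1,\infty}}.$$

**Proposition 5** (Multipliers.) *Let $(z,h)\in\mathfrak M$. Every solution of* (14) *has $\|\lambda\|_*<\infty$. Under* (U)*, there is exactly one solution $\lambda(h)$. It depends linearly on the right-hand side, and $\|\lambda(h)\|_*\le C\|z-z_{\rm d}\|_{Y,\gamma}$.*

*Proof.* Taking $\zeta=(0,\tau)$ in (14) gives

$$
-\kappa\Delta\vartheta=u\cdot\nabla\vartheta+\alpha_2\vartheta\,g\cdot u-\alpha_0\,g\cdot w+\theta-\theta_{\rm d},\qquad \kappa\partial_n\vartheta+b\vartheta=0. \tag{16}
$$

Elliptic regularity gives first $\vartheta\in W^{2,2}$ and then $\vartheta\in W^{2,\gamma}\subset W^{1,\infty}$, with norm at most $C(\|\lambda\|_Z+\|\theta-\theta_{\rm d}\|_\gamma)$.

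By (4) and Lemma 1, $\Pi'(z):Z\to Z^*$ is a compact perturbation of a coercive operator. Under (U) it is therefore invertible. It depends continuously on $z$, which ranges over a compact set, so the inverses are uniformly bounded. Hence $\|\lambda\|_Z\le C\|z-z_{\rm d}\|_Y$. ■

## 5. The increment formula

For $\lambda=(w,\vartheta)\in V\times W^{1,\infty}$ and $\zeta=(v,\tau)\in Z$ define

$$
Q_\lambda(\zeta)=(F(\zeta),\vartheta)-((v\cdot\nabla)v,w)=\alpha_1(|\nabla v|^2,\vartheta)+(\tau v,\alpha_2\vartheta g+\nabla\vartheta)-((v\cdot\nabla)v,w).
$$

Writing $\tau v=(\sigma\tau)(v/\sigma)$ and using Hardy's inequality, we get

$$
|Q_\lambda(\zeta)|\le C\|\lambda\|_*\|\nabla v\|_2\,[\zeta]. \tag{17}
$$

The next identity is that of [15; Lemma 8, Cor. 9].

**Lemma 6** (Increment formula.) *Let $z,\tilde z$ be states for $h,\tilde h$, and let $\lambda$ solve* (14) *at $z$. Then*

$$
J(\tilde z,\tilde h)-J(z,h)=(2h+\vartheta,\delta h)_\Gamma+|\delta h|_0^2+\tfrac12\|\delta z\|_Y^2+Q_\lambda(\delta z). \tag{18}
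$$

*Proof.* Subtracting the state equations gives $\langle\Pi'(z)\delta z,\lambda\rangle=(\delta h,\vartheta)_\Gamma+Q_\lambda(\delta z)$. By (14), the left-hand side equals $(z-z_{\rm d},\delta z)_Y$. Insert this into the expansion of the quadratic function $J$. ■

Let $\mathfrak K$ be the set of those $\lambda\in V\times W^{1,\infty}$ for which $\frac12\|\zeta\|_Y^2+Q_\lambda(\zeta)\ge0$ on $Z$. It contains $0$. By [15; (37)], it contains every multiplier allowed by the hypotheses of [15; Prop. 10]. Define the *excess* of $\lambda$ by

$$
\operatorname{exc}\lambda=\inf_{\lambda'\in\mathfrak K}\|\lambda-\lambda'\|_*\le\|\lambda\|_* .
$$

Since $Q_\lambda$ is linear in $\lambda$, (17) gives

$$
\tfrac12\|\zeta\|_Y^2+Q_\lambda(\zeta)\ge-C\operatorname{exc}\lambda\,\|\nabla v\|_2[\zeta]\ge -C\operatorname{exc}\lambda\,[\zeta]^2 . \tag{19}
$$

Under (U), Proposition 5 shows that

$$
A_0:=\sup_{h\in\mathfrak H_{\rm ad}}\operatorname{exc}\lambda(h)\le C(1+\|z_{\rm d}\|_{Y,\gamma}).
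$$

The hypotheses of [15; Prop. 10] imply $A_0=0$.

**Proposition 7** (Convexity up to finitely many modes.) *Let* (U) *hold. Then $\Phi'(h)=2h+\vartheta(h)|_\Gamma$, and there is $c_0>0$, independent of the target, such that*

$$
\Phi(\tilde h)-\Phi(h)-(\Phi'(h),\delta h)_\Gamma\ \ge\ |\delta h|_0^2-c_0\operatorname{exc}\lambda(h)\,|\delta h|_{-5/2}^2 \tag{20}
$$

*for all $h,\tilde h\in\mathfrak H_{\rm ad}$. Put*
$$N_0=\#\{j;\ \mu_j^5\le c_0A_0\}\le C(c_0A_0)^{(d-1)/5}.$$
*Then $\Phi(h)+c_0A_0|P_{N_0}h|_{-5/2}^2$ is strongly convex on $\mathfrak H_{\rm ad}$ in the norm of $L^2(\Gamma)$. In particular, $\Phi$ itself is strongly convex if $c_0A_0<1$.*

*Proof.* By (7), (8) and (17), the last three terms in (18) are $O(|\delta h|_0^2)$. This identifies $\Phi'(h)$. Inequality (20) follows from (18), (19) and (8).

Adding $c_0A_0|P_{N_0}h|^2_{-5/2}$ to $\Phi$ adds $c_0A_0|P_{N_0}\delta h|^2_{-5/2}$ to the left-hand side of (20). The sum is at least $(1-c_0A_0\mu_{N_0+1}^{-5})|\delta h|_0^2$, and this coefficient is positive. If $c_0A_0<1$, then $N_0=0$. ■

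Thus, under (U), every local minimizer is an extremal. Conversely, (15) and (20) give a test that involves only one multiplier.

**Corollary 8** (1st-order sufficient condition.) *Let* (U) *hold and let $(z,h)$ be an extremal. Then $h$ is the unique minimizer of $\Phi$ among the admissible controls that share its coefficients $(h,e_j)_\Gamma$ for all $j$ with $\mu_j^5\le c_0\operatorname{exc}\lambda(h)$. If $c_0\operatorname{exc}\lambda(h)<1$, then $h$ is the unique optimal control.*

The range of full convexity grows at least linearly with the viscosity, for all $\alpha_1,\alpha_2$ and both values of $\xi$.

**Corollary 9** *Let $g$ be a gradient and $\varrho>\sup_{h\in\mathfrak H_{\rm ad}}\|Gh\|_2$. There is $C$, independent of $\nu$ and $z_{\rm d}$, such that* (U) *holds and $\Phi$ is strongly convex whenever $\nu\ge C(1+\|z_{\rm d}\|_{Y,\gamma})$.*

*Proof.* Absorb $g$ into the pressure and use the unknowns $(\nu u,\theta)$. Then (1)–(2) is a fixed invertible triangular linear system, perturbed by quadratic terms with coefficients $O(1/\nu)$. The proof of Lemma 1 bounds $(\nu u,\theta)$ in $W^{2,6}\times W^{1,2}$ uniformly for $\nu\ge1$. For large $\nu$, the contraction principle in $(V\cap W^{2,2})\times W^{1,2}$ gives a unique state within these bounds, with $\theta=Gh+O(1/\nu)$. A Neumann series inverts the linearization uniformly. Hence (U) holds, and the constant in Proposition 5 is independent of $\nu$.

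For large $\nu$, (12) gives $\|\nabla\delta u\|_2\le C\nu^{-1}\|\sigma\delta\theta\|_2$, and (10) gives the same bound for $\|\eta\|_{W^{1,2}}$. By (9), then, $\|\sigma\delta\theta\|_2\le C|\delta h|_{-5/2}$. The first inequality in (19) now yields (20) with $c_0\le C/\nu$. ■

## 6. The number of extremals

We now drop (U). For $A\ge1$, an *$A$-extremal* is an extremal that has a multiplier with $\operatorname{exc}\lambda\le A$.

For every $N$ we have $|(1-P_N)T\delta\theta|_{-5/2}\le\mu_{N+1}^{-5/2}|T\delta\theta|_0$. By (6) and (7), $|T\delta\theta|_0\le C(|\delta h|_0+\|P_D\delta z\|_Y)$. Using (6) once more in (19), we find $c_1\ge1$, independent of $N$, such that

$$
\tfrac12\|\delta z\|_Y^2+Q_\lambda(\delta z)\ge-c_1\operatorname{exc}\lambda\,\Big(|P_NT\delta\theta|_{-5/2}^2+\|P_D\delta z\|_Y^2+\mu_{N+1}^{-5}|\delta h|_0^2\Big). \tag{21}
$$

Choose $N=\#\{j;\ \mu_j^5\le2c_1A\}$. Let $\mathbb A=\operatorname{span}(e_1,\dots,e_N)\times D$, with the Euclidean structure of $L^2(\Gamma)\times Y$. Its dimension satisfies
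$$m:=\dim\mathbb A\le CA^{(d-1)/5}.$$
For $a=(a',a'')\in\mathbb A$ put

$$
z_{\rm d}^a=z_{\rm d}+a''-(0,\kappa\Delta Ea'),\qquad Xz=(P_NT\theta,P_Dz)\in\mathbb A .
$$

Up to an additive constant, the cost for the target $z_{\rm d}^a$ is $J_a=J-a\cdot Xz$. Let $\mathcal N_A(a)$ be the number of $A$-extremals for this target. Let $\mathfrak d$ be the diameter of $\mathfrak M$ in $Z\times L^2(\Gamma)$, and $B_\varepsilon=\{a\in\mathbb A;\ |a|\le\varepsilon\mathfrak d\}$.

**Proposition 10** (Mean number of extremals.) *Let the data of Section 2, the target $z_{\rm d}$ and $A\ge1$ be arbitrary. Each $A$-extremal is the unique minimizer of the cost among the points of $\mathfrak M$ with the same value of $Xz$. Moreover, for $0<\varepsilon\le1$,*

$$
\frac1{|B_\varepsilon|}\int^*_{B_\varepsilon}\mathcal N_A(a)\,da\ \le\ \Big(\frac C\varepsilon\Big)^{m},\qquad m\le CA^{(d-1)/5}, \tag{22}
$$

*where $\int^*$ is the upper integral. In particular, $\mathcal N_A(a)$ is finite for almost all $a\in B_1$.*

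*Proof.* On $\mathbb A$ consider
$$L=2c_1A\operatorname{diag}(\mu_1^{-5},\dots,\mu_N^{-5},1,\dots,1).$$
All diagonal entries are at least $1$. Write $x=Xz$. Let $(z,h)$ be an $A$-extremal for $a$, and let $(\tilde z,\tilde h)\in\mathfrak M$. Since $c_1A\mu_{N+1}^{-5}<\frac12$, relations (15), (18) and (21) give

$$
J_a(\tilde z,\tilde h)-J_a(z,h)\ge\tfrac12|\delta h|_0^2-\tfrac12L\delta x\cdot\delta x. \tag{23}
$$

By (6), $\delta h=0$ and $\delta x=0$ together imply $\delta z=0$. This proves the first assertion.

Now let $(\tilde z,\tilde h)$ be an $A$-extremal for $\tilde a$. Adding (23) to its counterpart with the roles exchanged, we get
$$\delta a\cdot\delta x\ge|\delta h|_0^2-L\delta x\cdot\delta x .$$
Set $y=a+2Lx$ and $\|y\|_L^2=L^{-1}y\cdot y$. Then

$$
\|\delta y\|_L^2=\|\delta a\|_L^2+4\,\delta a\cdot\delta x+4L\delta x\cdot\delta x\ \ge\ \|\delta a\|_L^2+4|\delta h|_0^2 .
$$

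So $y$ determines $a$ and $h$, hence $x$, and hence $z$. Furthermore, $y\mapsto a$ is nonexpansive for the Euclidean norm $\|\cdot\|_L$. By Kirszbraun's theorem [7; 2.10.43] it extends to a nonexpansive map $f:\mathbb A\to\mathbb A$. Then $|\det f'|\le1$ almost everywhere.

By (7), all values of $x$ lie within $C\mathfrak d$ of a fixed value $x_0$. For $a\in B_\varepsilon$, the point
$$y=2Lx_0+L\big(L^{-1}a+2(x-x_0)\big)$$
therefore lies in the ellipsoid $\mathcal E=2Lx_0+LB_{C'}$, where $C'=1+2C$. The area formula [7; 3.2.3] yields

$$
\int^*_{B_\varepsilon}\mathcal N_A(a)\,da\le\int_{\mathbb A}\#\big(f^{-1}(a)\cap\mathcal E\big)\,da=\int_{\mathcal E}|\det f'|\le\det L\,\Big(\frac{C'}\varepsilon\Big)^m|B_\varepsilon| .
$$

It remains to bound $\det L$. We have $2c_1A<\mu_{N+1}^5\le CN^{5/(d-1)}$. Weyl's law and $N^N/N!\le e^N$ give

$$
\det L\le\big(CN^{5/(d-1)}\big)^{\dim D}\prod_{j=1}^NC\Big(\frac Nj\Big)^{5/(d-1)}\le (C'')^{N}.\qquad ■
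$$

**Corollary 11** *Let* (U) *hold and take $A=2A_0+C$ with $C$ large enough. Then* (22) *counts all extremals, and in particular all local minimizers, and $m\le C(1+\|z_{\rm d}\|_{Y,\gamma})^{(d-1)/5}$.*

*Proof.* For $a\in B_1$,
$$\|z_{\rm d}^a-z_{\rm d}\|_{Y,\gamma}\le C\big(|a''|+\|Ea'\|_{W^{3,2}}\big)\le C\mu_N^{5/2}|a|\le C\sqrt A .$$
By Proposition 5, every multiplier for $z^a_{\rm d}$ has excess at most $A_0+C\sqrt A\le A$. ■

## 7. Sharpness of the exponent

Let $\mathbf e=(0,\dots,0,1)$. In this section we assume

$$
\begin{gathered}
\Omega\subset\{x_d>0\},\qquad \Gamma\text{ contains an open ball }\Sigma\text{ of the hyperplane }\{x_d=0\},\\
b\text{ is constant on }\Sigma,\qquad g=-\mathbf e,\qquad\alpha_0\ne0 .
\end{gathered}\tag{24}
$$

The numbers $\nu,\kappa,\alpha_1,\alpha_2$ remain arbitrary.

The state $z=0$ belongs to $h=0$, and $\Pi'(0)$ is triangular and invertible. The implicit function theorem gives a smooth, locally unique solution $z(h)\in(V\cap W^{2,2})\times W^{1,2}$ for small $h\in L^2(\Gamma)$. Its derivative at $0$ is $Sf=(v,Gf)$, where $v\in V$ solves the Stokes system with force $\alpha_0(Gf)\mathbf e$.

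By the proof of Lemma 1, all states in $\mathfrak M$ are close to $0$ in this space when $\varrho$ and the controls are small. We can therefore fix first $\varrho$ and then $M_0>0$ so that (U) holds for the interval $[0,M_0]$. From now on $D$, $c_0$ and $c_1$ are those of this interval.

We shall place about $r^{1-d}$ almost independent cells of size $r$ along $\Sigma$, each with two stable positions. Their multiplier will have size $r^{-5}$. The next lemma describes one cell. Let $\Sigma'$ and $\Sigma''$ be concentric with $\Sigma$, with one half and one quarter of its radius.

**Lemma 12** (One cell.) *Assume* (24). *There are $\chi\in C_0^\infty(\{|x-\mathbf e|<\frac12\})$, $r_0\in(0,\frac12)$ and $C$ with the following property. For $c\in\Sigma''$ and small $r>0$ put*
$$\vartheta_{c,r}(x)=r^{-4}(\Delta^8\chi)\Big(\frac{x-c}r\Big).$$
*For bounded $f$ supported in $\Sigma'$ we have $2(F(Sf),\vartheta_{c,r})=\iint k_c(y,y')f(y)f(y')\,dy\,dy'$, with a symmetric kernel satisfying*

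$$
|k_c(y,y')|\le Cr^{1-d}\Big(1+\frac{|y-c|}r\Big)^{-d}\Big(1+\frac{|y'-c|}r\Big)^{-d}, \tag{25}
$$

$$
k_c(y,y')\le-2r^{1-d}\qquad\text{if }|y-c|,\,|y'-c|\le2r_0r. \tag{26}
$$

*Proof. Step 1: the response to a point source.* Write $R=|x|$ and, if $d=2$, $\mathsf z=x_2+ix_1$. In the upper half-space consider the harmonic function

$$
\Theta^0=\frac{x_3\log(x_3+R)-R}{2\pi\kappa}\quad(d=3),\qquad
\Theta^0=-\frac{\operatorname{Re}(2\mathsf z^2\log \mathsf z-3\mathsf z^2)}{4\pi\kappa}\quad(d=2).
$$

Then $\theta^0:=\partial_d^2\Theta^0$ equals $1/(2\pi\kappa R)$ or $-(\log R)/(\pi\kappa)$, so $-\kappa\partial_d\theta^0$ is the Poisson kernel. With $\beta=b|_\Sigma/\kappa$ put
$$\Theta=\Theta^0-\beta\int_0^\infty e^{-\beta s}\Theta^0(\cdot+s\mathbf e)\,ds .$$
Integration by parts gives $(b-\kappa\partial_d)\partial_d^2\Theta=-\kappa\partial_d\theta^0$. For $j\ge4$, the derivative $\nabla^j\Theta^0$ is homogeneous of degree $4-d-j\le-2$, and hence $|\nabla^j(\Theta-\Theta^0)|\le C_jR^{5-d-j}$.

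With $\nabla'=(\partial_1,\dots,\partial_{d-1},0)$ define

$$
U[\Theta]=\frac{\alpha_0}{8\nu}\big(x_d^2\,\nabla\partial_d\Theta+2x_d\nabla'\Theta\big),\qquad u^0=U[\Theta^0].
$$

For harmonic $\Theta$, direct differentiation shows that $U[\Theta]$ is solenoidal and solves the Stokes system with force $\alpha_0\partial_d^2\Theta\,\mathbf e$ and pressure $\frac{\alpha_0}4(3\partial_d\Theta+2x_d\partial_d^2\Theta)$. It vanishes on $\{x_d=0\}$.

For $y\in\Sigma'$, the pair $(U[\Theta],\partial_d^2\Theta)(\cdot-y)$ thus solves the problem defining $S$ with a unit point source at $y$, up to errors in the boundary conditions. These errors vanish on $\Sigma$ and are smooth on $\Gamma$, uniformly in $y$; the velocity error has zero flux. Removing them by a smooth solution, we obtain $z^y=(u^y,\theta^y)$ with $Sf=\int z^yf(y)\,dy$. For $j\ge2$ and $x\in\Omega$,

$$
\begin{aligned}
|\nabla^j\theta^y|+|\nabla^{j+2}u^y|&\le C_j|x-y|^{2-d-j},\\
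|\nabla^j(\theta^y-\theta^0(\cdot-y))|+|\nabla^{j+2}(u^y-u^0(\cdot-y))|&\le C_j|x-y|^{3-d-j}.
\end{aligned}\tag{27}
$$

Since $g$ is constant, the equations also give $\Delta\theta^y=0$ and $\Delta^3u^y=0$.

*Step 2: decay.* Let $F(\cdot,\cdot)$ be the symmetric bilinear form of $F$. Integration by parts gives

$$
k_c(y,y')=2r^{12}\int\chi\Big(\frac{x-c}r\Big)\,\Delta^8F(z^y,z^{y'})\,dx .
$$

On a product $\phi_1\phi_2$, the Laplacian acts as $\Delta_1+\Delta_2+2\nabla_1\cdot\nabla_2$, where the index names the factor being differentiated. Suppose $\Delta^3\phi_1=\Delta^3\phi_2=0$. Then only terms containing at least the fourth power of $\nabla_1\cdot\nabla_2$ survive in $\Delta^8(\phi_1\phi_2)$. So each factor receives at least four of the sixteen derivatives, and (27) applies to both factors, with exponents at most $-d$ in its first line.

On the support of the integrand, $|x-y|\ge(r+|y-c|)/C$. The convective term of $F$ therefore contributes to $\Delta^8F$ at most $Cr^{-11-2d}$ times the two weights in (25). The terms with $\alpha_1$ and $\alpha_2$ contribute at most $Cr^{-10-2d}$ times these weights. This proves (25).

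The second line of (27) shows in the same way that
$$r^{d-1}k_c(c+rq,c+rq')=k_*(q,q')+O(r)\qquad\text{for }|q|,|q'|\le1,$$
uniformly in $c$. Here
$$k_*(q,q')=-\int\chi\,\Delta^8\big(u^0(\cdot-q)\cdot\nabla\theta^0(\cdot-q')+u^0(\cdot-q')\cdot\nabla\theta^0(\cdot-q)\big)\,dx$$
is continuous.

*Step 3: the sign.* We check that $\Delta^8(u^0\cdot\nabla\theta^0)$ does not vanish at $\mathbf e$. For $d=3$, the function $u^0\cdot\nabla\theta^0$ is a nonzero multiple of
$$2x_3R^{-2}-3x_3^2R^{-3}.$$
The second term is biharmonic, while $\Delta^8(x_3R^{-2})=\partial_3\Delta^8\log R=14!\,\partial_3R^{-16}$.

For $d=2$ it is a nonzero multiple of

$$
\tfrac34\operatorname{Re}\frac{\mathsf z^2\log\mathsf z}{\bar{\mathsf z}}+\tfrac14x_2\log R-\tfrac34x_1\arg\mathsf z+2x_1^2\,\frac{x_2}{R^2}.
$$

The last three terms are harmonic functions multiplied by polynomials of degree at most two, so $\Delta^3$ annihilates them. The operator $\Delta^8=4^8\partial_{\mathsf z}^8\partial_{\bar{\mathsf z}}^8$ maps the first term to a nonzero multiple of $\operatorname{Re}(\mathsf z^{-6}\bar{\mathsf z}^{-9})$.

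In both cases we can choose $\chi$ with $k_*(0,0)=-3$. Then (26) holds for small $r_0$ and $r$. ■

**Proposition 13** (Sharpness.) *Assume* (24)*, with $\varrho$ and $M_0$ fixed as above. There are $c_2>0$ and $\varepsilon\in(0,1]$ such that the following holds for every sufficiently large $A$.*

(i) *For the interval $[0,M_0]$ there is a smooth target with $\|\lambda(h)\|_*\le A$ for all admissible $h$, such that no quadratic form of rank less than $c_2A^{(d-1)/5}$ can be added to $\Phi$ to make it convex.*

(ii) *For each interval $[0,M]$ with $0<M\le M(A)$ there is a smooth target $z_{\rm d}$ such that, for every $a\in B_\varepsilon$, the problem with target $z_{\rm d}^a$ has at least $2^{c_2A^{(d-1)/5}}$ local minimizers in $L^2(\Gamma)$. All of them have multipliers with $\|\lambda\|_*\le A$.*

In case (ii), the logarithm of the mean in (22) thus lies between two positive multiples of $A^{(d-1)/5}$.

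*Proof. Step 1: the cells.* Let $c_i$, $i\in I$, be the points in $\Sigma''$ of a cubic lattice of spacing $\Lambda r$, where $\Lambda\ge4$. Let $W_i\subset W_i^*$ be the balls in $\Sigma$ with centre $c_i$ and radii $r_0r$ and $2r_0r$. For $s>0$ put

$$
t=\frac{s}{r^{1-d}|W_i|},\qquad\vartheta_r=t\sum_{i\in I}\vartheta_{c_i,r},\qquad z_{\rm d}^*=(0,\kappa\Delta\vartheta_r).
$$

The number $t$ does not depend on $r$ or $i$. For the target $z_{\rm d}^*$, the multiplier at $h=0$ is $(0,\vartheta_r)$, and it vanishes on $\Gamma$. By (18),

$$
\Phi'(0)=0,\qquad\Phi''(0)=2+S^*S+K,\qquad (Kf,f)_\Gamma=2(F(Sf),\vartheta_r),
$$

where $K$ is symmetric and $S^*$ is taken with respect to the $Y$-product.

Duality and $W^{2,2}\subset C(\bar\Omega)$ give $\|Gf\|_2\le C\|f\|_{1,\Gamma}$. So $S$ is bounded from $L^1(\Gamma)$ to $V\times L^2$, and both $S^*S$ and $K$ are bounded from $L^1(\Gamma)$ to $L^\infty(\Gamma)$. Fix $s$ so large that

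$$
\|(2+S^*S)f\|_{\infty,\Gamma}\le\tfrac s4\|f\|_{\infty,\Gamma}. \tag{28}
$$

The numbers $\omega_{il}=(1+|c_i-c_l|/r)^{-d}$ satisfy $\sum_{l\ne i}\omega_{il}\le C\Lambda^{-d}$, because the lattice has dimension $d-1$. Hence $\sum_{(l,j)\ne(i,i)}\omega_{il}\omega_{jl}\le C\Lambda^{-d}$. By (25), we can fix $\Lambda$, independently of $r$, so that

$$
\Big|Kf(y)-t\int_{W_i^*}k_{c_i}(y,y')f(y')\,dy'\Big|\le\tfrac s4\|f\|_{\infty,\Gamma} \tag{29}
$$

for all $y\in W_i^*$ and all $f$ supported in $\bigcup_jW_j^*$.

We have $\|\vartheta_r\|_{W^{1,\infty}}\le Cr^{-5}$. For $0\le h\le M_0$, the right-hand side of (14) therefore has norm at most $Cr^{-5}$ in $Z^*$, so $\|\lambda(h)\|_Z\le Cr^{-5}$. The target cancels when (16) is written as an equation for $\vartheta-\vartheta_r$. The regularity argument of Proposition 5 then gives $\|\lambda(h)\|_*\le C_3r^{-5}$. Choose $r$ by $C_3r^{-5}=A/2$. Then

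$$
|I|\asymp r^{1-d}\asymp A^{(d-1)/5},\qquad\mu_N\le C/r .
$$

*Step 2: proof of* (i). Consider the matrix of $\Phi''(0)$ on the normalized indicator functions of the $W_i$. By (26), (28) and (29), it is the sum of a diagonal matrix with entries at most $-2s$ and a symmetric matrix with absolute row sums at most $s/2$. It is therefore negative definite.

By continuity, the same holds at a small positive constant control. So $\Phi$ is strictly concave on an $|I|$-dimensional disc in $\mathfrak H_{\rm ad}$. A quadratic form of rank less than $|I|$ is constant along some direction of this disc. This proves (i).

*Step 3: the gradient for the interval $[0,M]$.* By (7) and (8), $\mathfrak d\le CM$. Take $\psi\in C^\infty(\Gamma)$ such that $\psi\ge s$ everywhere, $\psi=s$ on each $W_i$, and $\psi$ equals a large constant $\Psi$ outside $\bigcup_iW_i^*$. Put
$$z_{\rm d}=z_{\rm d}^*+(0,\kappa M\Delta E\psi),$$
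and let $\Phi_a$ be the reduced cost for $z_{\rm d}^a$.

At $h=0$, the adjoint temperature for $z^a_{\rm d}$ has trace $M\psi+\varphi_a$. Here $\varphi_a+a'$ is the contribution of $a''$, so $\|\varphi_a+a'\|_{\infty,\Gamma}\le C|a''|$ by Proposition 5. By (14) and (16), the adjoint temperature is a smooth function of small $h\in L^2(\Gamma)$ and of the target, with values in $W^{2,2}\subset C(\bar\Omega)$. Taylor's formula at $(0,z_{\rm d}^*)$ gives

$$
\Phi_a'(h)=M\psi+\varphi_a+(2+S^*S+K)h+\mathcal R,\qquad\|\mathcal R\|_{\infty,\Gamma}\le C_{r,\psi}M^2, \tag{30}
$$

for $0\le h\le M$ and $a\in B_1$.

Apply the scaled embedding $W^{2,2}\subset L^\infty$ on the disjoint balls of radius $2r$ around the $c_i$ in $\Sigma$. For $a\in B_\varepsilon$ this yields

$$
\sum_{i\in I}\sup_{W_i^*}|a'|^2\le Cr^{1-d}\big(|a'|_0^2+r^4|a'|_2^2\big)\le Cr^{1-d}(1+r^4\mu_N^4)|a'|_0^2\le C|I|\varepsilon^2M^2 .
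$$

Call $i$ *good* if $|\varphi_a|\le sM/4$ on $W_i^*$. We can fix $\varepsilon$, independently of $r$ and $M$, so that for every $a\in B_\varepsilon$ at least half of the indices are good.

The second and third terms in (30) are together bounded by $C_rM$, with $C_r$ independent of $\psi$. Take $\Psi=C_r+s$. Finally, choose $M(A)$ so small that, for $M\le M(A)$, we have $\|\mathcal R\|_{\infty,\Gamma}\le sM/8$ and all multipliers satisfy $\|\lambda\|_*\le A$. The latter is possible by Proposition 5, since $\|z_{\rm d}^a-z_{\rm d}^*\|_{Y,\gamma}\le C_{r,\psi}M$.

*Step 4: the local minimizers.* Fix $a\in B_\varepsilon$ and any set $I'$ of good indices. Let $\mathfrak H(I')$ consist of the admissible $h$ such that

- $h=M$ on $W_i$ for $i\in I'$;
- $h=0$ on $W_i^*$ for all good $i\notin I'$, and $h=0$ outside $\bigcup_{i\in I}W_i^*$.

Let $h\in\mathfrak H(I')$. Where the value $M$ is prescribed, (26) and (28)–(30) give
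$$\Phi_a'(h)\le sM\big(1+\tfrac14+\tfrac14-2+\tfrac14+\tfrac18\big)=-\tfrac18sM .$$
Where the value $0$ is prescribed, the same estimates and the choice of $\Psi$ give $\Phi_a'(h)\ge\frac18sM$.

Let $\bar h$ minimize $\Phi_a$ on the weakly compact set $\mathfrak H(I')$. Given an admissible $h$, let $\hat h\in\mathfrak H(I')$ be obtained from $h$ by imposing the prescribed values. Then $|h-\hat h|\le|h-\bar h|$ pointwise. Using (20) and $|f|_{-5/2}\le C\|f\|_{1,\Gamma}$, we obtain

$$
\Phi_a(h)-\Phi_a(\bar h)\ge\Phi_a(h)-\Phi_a(\hat h)\ge\tfrac18sM\|h-\hat h\|_{1,\Gamma}-CA\|h-\hat h\|_{1,\Gamma}^2 .
$$

The right-hand side is nonnegative when $|h-\bar h|_0$ is small. So $\bar h$ is a local minimizer on all of $\mathfrak H_{\rm ad}$. The sets $\mathfrak H(I')$ are pairwise disjoint, and there are at least $2^{|I|/2}$ of them. ■

**Remark 14** (*Scope.*) We have not proved the lower bound in Proposition 13(ii) for an interval independent of $A$. When (U) fails, a local minimizer may lack a multiplier, and Proposition 10 says nothing about such points.

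**Remark 15** Increment formulas go back to Gabasov and Kirillova [9]; their use for flows is due to [12,4,15]. Testing global optimality by a single adjoint state with the help of the control cost, as in the last sentence of Corollary 8, follows [1]. Finite-dimensional reduction and generic finiteness for the steady Navier–Stokes system itself are due to Foias and Temam [8]. The substitution $y=a+2Lx$ is a form of Minty's parametrization [13], and counting critical points by the area formula is the idea behind the Kac–Rice method, cf. [3]. The contributions of this paper are the estimate (20) in the norm of order $-5/2$, the bound (22), and the construction in Section 7.
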